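# What Disagreement Reveals About Synergy: Optimal Bounds and Matching Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

When two modalities are labeled only separately, one can still train a classifier on each and compare the two on unlabeled pairs. Liang et al. (2024) turned this comparison into a lower bound on synergy: a constant times the disagreement, minus the larger unique information. We determine how far this bound can be improved. Over all finite label sets, we find the *exact region* of attainable disagreement, uniqueness and synergy. The result covers total variation, Hellinger, Kullback–Leibler and Rényi divergences, logit distance, hard-label disagreement, and any finite list of these. Among bounds that decrease with uniqueness, the best is a Chernoff bound. The region also yields a sharp bound of the opposite kind: two Bayes classifiers that have different losses but *agree too closely* force synergy. This bound needs neither clustering nor the unique informations, and it can certify arbitrarily large synergy from arbitrarily small disagreement.

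## 1 Introduction

A basic question about a multimodal task is how much information about the label appears only when the modalities are combined. This quantity, the *synergy* $S$, cannot in general be computed without labeled multimodal data.

Liang et al. (2024) proposed to bound it from labeled unimodal data and unlabeled pairs. Their Theorem 2 states that

$$\underline S_{\rm U}=c\,\alpha-\max(U_1,U_2)\le S.\tag{1}$$

Here $\alpha$ is the expected disagreement of the optimal unimodal classifiers, $U_1,U_2$ are the unique informations, and $c$ depends on the label set and the distance used. We ask for the strongest conclusion about $S$ that these quantities support.

Our main result characterizes all attainable quadruples $(\alpha,U_1,U_2,S)$ (Theorem 2). Its necessity half is a pointwise constraint: without synergy, unimodal predictions $f_1,f_2$ can fuse into a prediction $f$ only if $\sum_y f_1(y)f_2(y)/f(y)\le1$. Its sufficiency half consists of two constructions that realize any prescribed predictions with the least and the greatest possible synergy. We then derive two closed-form bounds. The first is the optimal replacement for (1). The second uses *agreement*, and applies in situations where every bound of the form (1) is vacuous.

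## 2 Related Work and Technical Background

### 2.1 Semi-supervised multimodal learning

Let $(X_1,X_2,Y)\sim p$ take finitely many values. The learner knows the three pairwise marginals. The Bayes predictions are the random probability vectors

$$F_1=p(\cdot\mid X_1),\qquad F_2=p(\cdot\mid X_2),\qquad F=p(\cdot\mid X_1,X_2),$$

of which the learner sees only the first two. A triple of distributions is *regular* if all three have the same support. We call $p$ regular if $(F_1,F_2,F)$ is regular almost surely, as it is for softmax labels.

Logarithms are natural. Products and quotients of vectors are coordinatewise, with $0/0=0$ and $t/0=\infty$ for $t>0$. We write $D(f\|g)=\sum_y f(y)\log(f(y)/g(y))$ even when $g$ is not normalized. For distributions with the same support, the *logit distance* is

$$\ell(f_1,f_2)=\max_y\log\frac{f_1(y)}{f_2(y)}-\min_y\log\frac{f_1(y)}{f_2(y)},$$

where $y$ ranges over that support.

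**Definition 1.** (Disagreement measure) A disagreement measure $d$ assigns a vector in $\mathbb R^k$ to each pair of distributions with the same finite support, subject to two conditions.

1. The value is unchanged when the labels of both distributions are renamed by one injection, and $d(f_1\otimes c,f_2\otimes c)=d(f_1,f_2)$ for every distribution $c$.
2. $\|d\|\le C(1+\ell)^C$ for some constant $C$.

The disagreement of a regular $p$ is $\alpha=\mathbb E\,d(F_1,F_2)$.

All measures named in the abstract qualify, as do their positive powers. Hard-label disagreement is the indicator that no label is most likely under both distributions. Squared Euclidean distance fails the first condition, and we treat it separately in Corollary 1.

### 2.2 Multimodal interactions and information theory

Like Liang et al., we use the decomposition of Bertschinger et al. (2014) and Griffith & Koch (2014).

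**Definition 2.** (Multimodal interactions) Let $H^*$ be the maximum of $H_q(Y\mid X_1,X_2)$ over all $q$ with $q(x_i,y)=p(x_i,y)$ for $i=1,2$. Then

$$S=H^*-H(Y\mid X_1,X_2),\qquad U_1=H(Y\mid X_2)-H^*,\qquad U_2=H(Y\mid X_1)-H^*.$$

These quantities are nonnegative, and

$$S+U_1=\mathbb E\,D(F\|F_2),\qquad S+U_2=\mathbb E\,D(F\|F_1).\tag{2}$$

**Disagreement.** Bound (1) combines (2) with an argument of Sridharan & Kakade (2008) based on Pinsker's inequality. We know of no later sharpening; see Wen et al. (2026) for a recent account of the area. Dawid et al. (1995) and Arieli et al. (2021) study which joint laws of Bayesian forecasts are feasible on a fixed label set. They do not consider the division into uniqueness and synergy.

**The optimization problem.** Makkeh et al. (2018) proved strong duality for $H^*$, and Rauh et al. (2021) studied its optimizers. For binary labels, two sources have a least informative common refinement (see Bertschinger & Rauh, 2014; de Oliveira et al., 2023). This fails for larger label sets.

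The closest precedent for our pointwise constraint is due to Bołbotowski & Bouchitté (2024). They minimize the variance of a measure dominating two given measures in convex order. They express the optimum through a Zolotarev distance, and show that each optimal third point lies in the Euclidean ball whose diameter joins the other two. Theorem 1 and Proposition 1 are entropic counterparts. Our proof uses the optimality argument behind the entropy splitting theorem of Csiszár et al. (1990). Our second construction borrows the telescoping catalyst of Duan et al. (2005) from majorization theory.

## 3 Estimating Synergy from Unimodal Predictions

### 3.1 Understanding which predictions require synergy

**Definition 3.** (Ball of two predictions) For distributions $f_1,f_2,f$ on one label set, let

$$\mathcal B(f_1,f_2)=\Big\{\text{distributions }g:\ \sum_y\frac{f_1(y)f_2(y)}{g(y)}\le1\Big\},\qquad \sigma(f_1,f_2,f)=\min_{g\in\mathcal B(f_1,f_2)}D(f\|g).$$

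The ball is compact and convex, and it contains $f_1$ and $f_2$. For positive $g$, membership is equivalent to

$$\sum_y\frac{(f_1(y)-g(y))(f_2(y)-g(y))}{g(y)}\le0.\tag{3}$$

That is, the two predictions subtend at least a right angle in the Fisher metric at $g$. For binary labels the ball is the interval between them. With more labels, it can contain predictions that put substantial mass on a label both modalities consider very unlikely.

**Theorem 1.** (Lower bound on synergy via the ball) *For every $p$,*

$$S\ge\mathbb E\,\sigma(F_1,F_2,F).$$

*In particular, $S=0$ implies $F\in\mathcal B(F_1,F_2)$ almost surely.*

The proof is in Appendix A.2. It also gives an operational meaning to the value of the unique information. Call a compact convex set $A\subset\mathbb R_{\ge0}^{\mathcal Y}$ a *market* if it contains a positive vector. Its points are the payoffs of the available portfolios. An investor who observes $X$ attains the Kelly growth rate $W_A(X)=\mathbb E\max_{u\in A}\mathbb E[\log u(Y)\mid X]$.

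**Proposition 1.** (Uniqueness as a growth advantage) *For every $p$, $\ U_1=\max_A\,[W_A(X_1)-W_A(X_2)]$, where $A$ ranges over markets.*

### 3.2 The exact region

Theorem 1 and equation (2) confine $S$ to an interval determined by the three predictions. Our main theorem says that there is no further constraint. Let $\mathcal R_d$ be the closure of the set of quadruples $(\alpha,U_1,U_2,S)$ of regular distributions on finite alphabets.

**Theorem 2.** (Exact region) *For every disagreement measure $d$, the set $\mathcal R_d$ is the closure of the set of points*

$$\big(\mathbb E\,d(f_1,f_2),\ \ \mathbb E\,D(f\|f_2)-s,\ \ \mathbb E\,D(f\|f_1)-s,\ \ s\big),\tag{4}$$

*where $(f_1,f_2,f)$ is any random regular triple taking finitely many values, and*

$$\mathbb E\,\sigma(f_1,f_2,f)\ \le\ s\ \le\ \min_{i=1,2}\mathbb E\,D(f\|f_i).\tag{5}$$

The triple in (4) is arbitrary. It need not satisfy $\mathbb E[f\mid f_i]=f_i$, although actual Bayes predictions do. The optimization over couplings in Definition 2 has also disappeared.

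To reach the left end of (5), we hide the triple in one coordinate of a long label, so that neither modality alone knows which coordinate it is. To reach the right end, we append further label coordinates and apply a public random permutation. This converts almost all of $\min(U_1,U_2)$ into synergy without changing the law of the likelihood ratios. Appendices A.3–A.5 give the proof.

### 3.3 Closed-form lower bounds on synergy

**Lower bound using disagreement.** For $\lambda\in[0,1]$, let $C_\lambda(f_1,f_2)=-\log\sum_y f_1(y)^\lambda f_2(y)^{1-\lambda}$, with the sum over the intersection of the supports. Define

$$\underline S_{\rm C}=\max_{0\le\lambda\le1}\big[\mathbb E\,C_\lambda(F_1,F_2)-\lambda U_2-(1-\lambda)U_1\big]_+ .$$

**Theorem 3.** (Optimal lower bound via disagreement)

*(a) Every $p$ satisfies $\underline S_{\rm C}\le S$.*

*(b) Fix a disagreement measure. Let $L(\alpha,u_1,u_2)$ be continuous and nonincreasing in $u_1,u_2$, and suppose $L(\alpha,U_1,U_2)\le S$ for all regular distributions. Then $L(\alpha,U_1,U_2)\le\underline S_{\rm C}$ for every regular distribution.*

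Part (a) follows from (2) and the standard variational formula for Rényi divergence (van Erven & Harremoës, 2014). The contribution is part (b). Every such bound is dominated *on every instance*, even if it combines many disagreement measures nonlinearly.

**Corollary 1.** (Best bounds of the form (1)) *For each $d$ below, regular distributions satisfy $\phi(\alpha)-\frac12(U_1+U_2)\le S$. Moreover, $\phi$ is the largest continuous function for which $\phi(\alpha)-\max(U_1,U_2)\le S$ always holds.*

| Disagreement $d$ | Optimal $\phi(\alpha)$ |
|---|---|
| Total variation | $-\frac12\log(1-\alpha^2)$ |
| Squared Hellinger distance $1-\sum_y\sqrt{f_1f_2}$ | $-\log(1-\alpha)$ |
| Kullback–Leibler divergence | $0$ |
| Hard-label disagreement | $0$ |

*For $d=\|f_1-f_2\|_2^2$, the largest valid constant in (1) is $c=1/4$ for every $|\mathcal Y|\ge2$.*

*Computational complexity.* Given $U_1$ and $U_2$, computing $\underline S_{\rm C}$ is a concave maximization in one variable.

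**Lower bound using agreement.** By Theorem 3(b), any further improvement must sometimes *increase* with uniqueness. Such a bound exists. Let

$$\gamma=\big|H(Y\mid X_1)-H(Y\mid X_2)\big|=|U_1-U_2|,\qquad \beta=\mathbb E\,\ell(F_1,F_2)^2,\qquad \rho=\frac{(\gamma-\beta/8)_+^2}{\beta},$$

with $\rho=0$ if $\beta=0$.

**Theorem 4.** (Lower bound on synergy via agreement) *Every regular $p$ satisfies*

$$S\ \ge\ \underline S_{\rm A}=\max\{2\rho,\ -\log(1-\rho)\}.$$

*If $|\mathcal Y|=2$, the same holds with $\gamma$ replaced by $U_1+U_2$.*

Without synergy, then, one classifier can beat the other in log-loss by at most $\beta/8$. A larger advantage means that the small differences between their logits predict the label too well for $F$ to stay in the ball.

*Computational complexity.* The gap $\gamma$ is the difference of two unimodal log-losses, and $\beta$ is an average over unlabeled pairs. Neither clustering nor a convex program is needed.

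## 4 Examples

### 4.1 Verifying tightness with binary labels

Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Set $X_1=\xi_1+\dots+\xi_{n-1}$ and $X_2=X_1+\xi_n$. Fix $t\in\mathbb R$, and for small $\delta>0$ let $Y\in\{\pm1\}$ have conditional mean $\mu=\delta(X_1-t\xi_n)$. Since $\mathbb E[\xi_n\mid X_2]=X_2/n$, the unimodal means $\mu_i=\mathbb E[Y\mid X_i]$ satisfy

$$\mu-\mu_1=-\delta t\,\xi_n,\qquad \mu-\mu_2=-\delta(1+t)(\xi_n-X_2/n).$$

For two laws on $\{\pm1\}$ with small means $\mu,\mu'$, each of $D$, $\|\cdot\|_2^2$ and $\ell^2/8$ equals $(1+o(1))(\mu-\mu')^2/2$. Also $\mathbb E(X_2/n)^2=1/n$. Measure all quantities in units of $\delta^2/2$, let $\delta\to0$, and then let $n\to\infty$. By (2),

$$\mathbb E\|F_1-F_2\|_2^2\to1,\qquad \beta/8\to1,\qquad S+U_2\to t^2,\qquad S+U_1\to(1+t)^2 .$$

**1. The disagreement constant is sharp.** For $t=-1/2$, we get $S+\max(U_1,U_2)\to1/4$. So (1) fails for squared Euclidean distance whenever $c>1/4$.

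**2. The agreement bound is sharp.** For $t>0$, we get $\gamma\to1+2t$ and $2\rho\to t^2$. Since $2\rho\le S\le S+U_2$, it follows that $S/(2\rho)\to1$. Theorem 4 is thus asymptotically an equality at every ratio $8\gamma/\beta>1$. In these examples $U_1\to1+2t$, so $\underline S_{\rm U}$ is negative even with $c=1/4$.

### 4.2 Implications for interpreting agreement

**Q1: How much synergy can agreement certify?** An unbounded amount. Fix $0<\tau<1/2$ and take

$$f_2=(\tau,1-\tau),\qquad f_1\propto(\tau e^\delta,1-\tau),\qquad f=(1-\tau,\tau).$$

For small $\delta>0$, apply Theorem 2 with $d=\ell^2$ and $s=D(f\|f_1)$. The resulting point of $\mathcal R_d$ has $\beta=\delta^2$, $U_2=0$ and $U_1=(1-2\tau)\delta+O(\delta^2)$. As $\delta\to0$, disagreement and uniqueness vanish, while

$$\underline S_{\rm A}\ge\log\frac1{4\tau(1-\tau)}-o(1).$$

This is arbitrarily large for small $\tau$.

**Q2: Do agreement and zero synergy rule out uniqueness?** For binary labels they do, since Theorem 4 gives $U_1+U_2\le\beta/8$. For large label sets they do not. Let $0<\tau\le\delta^2<1$ and

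$$f_1=\Big((1-\tau)\tfrac{1+\delta}2,\ (1-\tau)\tfrac{1-\delta}2,\ \tau\Big),\qquad f=\Big(\tfrac{1-\delta^2}2,\ \tfrac{1-\delta^2}2,\ \delta^2\Big).$$

Obtain $f_2$ by swapping the first two entries of $f_1$. Then $\sum f_1f_2/f=(1-\tau)^2+\tau^2/\delta^2\le1$, so $s=0$ is allowed in (5). The logit distance is $O(\delta)$, independently of $\tau$. Yet $U_1=U_2=D(f\|f_1)\to\infty$ as $\tau\to0$. Hence the last sentence of Theorem 4 does not extend to all label sets.

**Q3: Does the same picture hold for three modalities?** No. With two modalities and $S=0$, Theorem 1 forces $F=F_1$ wherever $F_1=F_2$. With three, define $S$ by matching all three unimodal marginals, and let $Y=(y_0,y_1,y_2,y_3)\in\{0,1\}^4$.

With probability $1/2$, the label is uniform and every modality is blank. Otherwise $y_0=1$, the other bits are uniform, a uniformly chosen modality $i$ is blank, and the other two show $(i,y_i)$.

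Assign weight $1$ to a blank and weight $2\cdot\mathbf 1[y_0=1,\,y_i=v]$ to the observation $(i,v)$. For any three observations, the product of the weights divided by $16$ sums over $y$ to at most $1$. This uses the fact that three non-blank observations involve at least two different indices. On the support of $p$, this normalized product equals $F$. Gibbs' inequality, applied as in Lemma 1 below, therefore gives $S=0$. Nevertheless, on the all-blank input the three unimodal predictions coincide and favor $y_0=1$, while $F$ is uniform.

## 5 Conclusion

We have determined all closed constraints among disagreement, uniqueness and synergy that hold across finite label sets, for the measures of Definition 1. Disagreement that is large relative to uniqueness forces synergy, and so does disagreement that is small relative to the gap in unimodal losses. The results have three **limitations**:

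1. Theorem 2 uses growing label sets. Additional inequalities can hold at a fixed size, as the binary case shows, or when redundancy is also given.
2. When the three pairwise marginals are known exactly, the redundancy-based bound $\underline S_{\rm R}$ of Liang et al. is already the smallest compatible synergy. Our bounds cannot exceed it. They describe what can be concluded from a few summary statistics.
3. The classifiers must be Bayes optimal. Using $\underline S_{\rm A}$ also requires estimating $\gamma$ with error small compared with $\sqrt\beta$. We have not tested the bounds on real data.

**Future work** could determine the region for each fixed number of labels, and find the correct replacement for the ball when there are more modalities.

## References

- I. Arieli, Y. Babichenko, F. Sandomirskiy, O. Tamuz. Feasible joint posterior beliefs. *J. Political Economy*, 2021.
- N. Bertschinger, J. Rauh. The Blackwell relation defines no lattice. *ISIT*, 2014.
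- N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, N. Ay. Quantifying unique information. *Entropy*, 2014.
- K. Bołbotowski, G. Bouchitté. Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516, 2024.
- I. Csiszár, J. Körner, L. Lovász, K. Marton, G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 1990.
- A. P. Dawid, M. H. DeGroot, J. Mortera. Coherent combination of experts' opinions. *Test*, 1995.
- H. de Oliveira, Y. Ishii, X. Lin. Robust aggregation of correlated information. Working paper, 2023.
- R. Duan, Y. Feng, X. Li, M. Ying. Multiple-copy entanglement transformation and entanglement catalysis. *Phys. Rev. A*, 2005.
- V. Griffith, C. Koch. Quantifying synergistic mutual information. In *Guided Self-Organization: Inception*, 2014.
- P. P. Liang et al. Multimodal learning without labeled multimodal data: Guarantees and applications. *ICLR*, 2024. arXiv:2306.04539.
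- A. Makkeh, D. O. Theis, R. Vicente. BROJA-2PID: A robust estimator for bivariate partial information decomposition. arXiv:1802.02485, 2018.
- J. Rauh, M. Schünemann, J. Jost. Properties of unique information. arXiv:1912.12505, 2021 version.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- K. Sridharan, S. Kakade. An information theoretic framework for multi-view learning. *COLT*, 2008.
- T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.
- L. Wen et al. Dependency, compression, and synergy: A unified information-theoretic view of multimodal learning. arXiv:2609.14421, 2026.

## Appendix A: Detailed proofs

We discard symbols of probability zero. For a regular triple, a minimizer $g$ in Definition 3 has the same support as the triple. Indeed, it must be positive there, and conditioning it on that support keeps it in the ball and lowers $D(f\|g)$.

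### A.1 The dual problem

Call nonnegative functions $a(x_1,y)$ and $b(x_2,y)$ *admissible* if $\sum_y a(x_1,y)b(x_2,y)\le1$ for **all** $x_1,x_2$, including pairs that never occur together. The following is a form of the duality of Makkeh et al. (2018). We include a proof that allows zero marginal entries.

**Lemma 1.** *$H^*$ is the minimum of $-\mathbb E\log[a(X_1,Y)b(X_2,Y)]$ over admissible pairs. Equivalently,*

$$S=\min_{a,b}\ \mathbb E\,D\big(F\,\big\|\,a(X_1,\cdot)\,b(X_2,\cdot)\big).$$

*Proof.* For feasible $q$ and admissible $(a,b)$, Gibbs' inequality gives

$$H_q(Y\mid X_1,X_2)\le-\mathbb E_q\log ab=-\mathbb E_p\log ab.$$

For the converse, let $\Omega=\{(x_1,x_2,y):p(x_1,y)p(x_2,y)>0\}$. The function $h(q)=-\sum q\log q(y\mid x_1,x_2)$ is concave on $\mathbb R_{\ge0}^\Omega$. The marginal constraints are affine and have the strictly positive solution $p(y)p(x_1\mid y)p(x_2\mid y)$. Hence Lagrange multipliers exist (Rockafellar, 1970, Theorem 28.2). Writing them as $\log a$ and $\log b$, we have

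$$h(q)+\sum_\Omega(q-p)\log ab\le H^*\qquad\text{for all }q\in\mathbb R_{\ge0}^\Omega.$$

Set $a$ and $b$ to zero where the corresponding marginal vanishes. Taking $q=0$ gives $-\mathbb E\log ab\le H^*$.

Now take $q=t\,ab$ on a single pair $(x_1,x_2)$ and zero elsewhere. With $z=\sum_y ab$, we get $h(q)+\sum q\log ab=tz\log z$. This stays bounded above as $t\to\infty$, so $z\le1$. ∎

### A.2 The ball (Theorem 1 and Proposition 1)

Suppose $u^*$ maximizes $\langle f,\log u\rangle$ over a convex set of nonnegative vectors, with finite value. Differentiating along the segment from $u^*$ to any other point $u$ of the set gives

$$\langle u,\ f/u^*\rangle\le1.\tag{6}$$

*Proof of Theorem 1.* Let $(a,b)$ be optimal in Lemma 1, and set

$$A=\{u\ge0:\langle u,b(x_2,\cdot)\rangle\le1\ \ \forall x_2\},\qquad B=\{v\ge0:\langle a(x_1,\cdot),v\rangle\le1\ \ \forall x_1\}.$$

Fix a pair $(x_1,x_2)$ of positive probability, with predictions $f_1,f_2,f$. Write $u^*=a(x_1,\cdot)$ and $v^*=b(x_2,\cdot)$. Replacing the row $u^*$ by any point of $A$ preserves admissibility, so $u^*$ maximizes $\langle f_1,\log u\rangle$ over $A$. Likewise, $v^*$ maximizes $\langle f_2,\log v\rangle$ over $B$.

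Every row of $b$ lies in $B$. Inequality (6) for $v^*$, applied to these rows, says that $f_2/v^*\in A$. Inequality (6) for $u^*$, applied to this point of $A$, gives

$$\sum_y\frac{f_1(y)f_2(y)}{u^*(y)v^*(y)}\le1.$$

The distribution $g=u^*v^*/\langle u^*,v^*\rangle$ is coordinatewise at least $u^*v^*$. So it lies in $\mathcal B(f_1,f_2)$ and satisfies $D(f\|g)\le D(f\|u^*v^*)$. Taking expectations and using Lemma 1 completes the proof. ∎

*Proof of Proposition 1.* Given a market $A$, let $u_i(x_i,\cdot)$ be an optimal portfolio after observing $x_i$. By (6), the pair $a=u_1$, $b=F_2/u_2$ is admissible. Hence

$$H^*\le H(Y\mid X_2)-W_A(X_1)+W_A(X_2),$$

which says that $W_A(X_1)-W_A(X_2)\le U_1$.

For equality, take the optimal $(a,b)$ and the set $A$ from the preceding proof. This set is a market, because each label has $b(x_2,y)>0$ for some $x_2$. It contains the rows of $a$, so $W_A(X_1)\ge\mathbb E\log a$. Gibbs' inequality gives $W_A(X_2)\le-H(Y\mid X_2)-\mathbb E\log b$. Subtracting yields $W_A(X_1)-W_A(X_2)\ge U_1$. ∎

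### A.3 Realizing predictions with the least synergy

**Lemma 2.** *For every regular triple $(f_1,f_2,f)$, there is a sequence of regular distributions along which*

$$\alpha\to d(f_1,f_2),\qquad \mathbb E\,D(F\|F_i)\to D(f\|f_i)\quad(i=1,2),\qquad \limsup S\le\sigma(f_1,f_2,f).$$

*Proof.* Let $\Sigma$ be the common support, and let $g$ attain $\sigma$.

**Step 1: hiding the triple.** Put $N=2n-1$ and $\mathcal Y=\Sigma^N$. For a word $w\in\{1,2\}^N$, let $P_w=\bigotimes_j f_{w(j)}$. Let $\mathcal W_i$ be the set of words with exactly $n$ letters equal to $i$. The sets $\mathcal W_1$ and $\mathcal W_2$ are disjoint and have equal size.

An *edge* is a pair $e=(w_1,w_2)\in\mathcal W_1\times\mathcal W_2$ differing in exactly one position $J$. Then $w_i(J)=i$, and each word of $\mathcal W_i$ lies on $n$ edges. Listing position $J$ first, we have $P_{w_i}=f_i\otimes c_e$ for a common factor $c_e$. Define $Q_e=f\otimes c_e$.

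The average of $Q_e$ over the edges at $w\in\mathcal W_i$ is $P_wh_w$, where

$$h_w(y)=\frac1n\sum_{j:\,w(j)=i}\frac{f(y_j)}{f_i(y_j)}.$$

The summands are bounded independently of $n$. Under $Q_e$, for an edge $e$ at $w$, all but one of them are i.i.d. with mean $1$. Hence

$$\kappa_e=1/\max(1,h_{w_1},h_{w_2})$$

is bounded away from zero and tends to $1$ in $Q_e$-probability.

Its mean $z=\langle Q_e,\kappa_e\rangle$ is the same for every edge, by symmetry, and tends to $1$. Set $G_e=Q_e\kappa_e/z$. By bounded convergence, every fixed positive distribution $r$ on $\Sigma$ satisfies

$$D(G_e\,\|\,r\otimes c_e)\to D(f\|r).\tag{7}$$

Since $\kappa_e\le1/h_w$ at both endpoints $w$ of $e$, the average $\bar G_w$ of $G_e$ over the edges at $w$ satisfies $\bar G_w\le P_w/z$.

**Step 2: making the unimodal predictions exact.** Fix $0<\varepsilon<1$, and take $n$ large enough that $(1-\varepsilon)/z\le1-\varepsilon/2$. Then

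$$K_w=\frac{P_w-(1-\varepsilon)\bar G_w}{\varepsilon}$$

is a distribution with $P_w/2\le K_w\le P_w/\varepsilon$. Define $p$ as follows.

- With probability $\frac{1-\varepsilon}{1+\varepsilon}$, let $(X_1,X_2)$ be a uniform edge $e$, and draw $Y\sim G_e$.
- With probability $\frac{2\varepsilon}{1+\varepsilon}$, let $X_1=X_2=w$ be uniform on $\mathcal W_1\cup\mathcal W_2$, and draw $Y\sim K_w$. Call this outcome a *loop*.

All predictions are positive, so $p$ is regular. Given $X_i=w\in\mathcal W_i$, the law of $Y$ is $(1-\varepsilon)\bar G_w+\varepsilon K_w=P_w$. Given $X_i=w\notin\mathcal W_i$, it is $K_w$.

On an edge, therefore, $F_i=f_i\otimes c_e$ and $F=G_e$. So $d(F_1,F_2)=d(f_1,f_2)$ exactly, and (7) applies to $D(F\|F_i)$.

On a loop, $\{F_1,F_2\}=\{P_w,K_w\}$ and $F=K_w$. The logit distance and both divergences $D(F\|F_i)$ are then at most $\log(2/\varepsilon)$. By the growth condition on $d$, the contribution of loops to $\alpha$ and to $\mathbb E\,D(F\|F_i)$ tends to zero with $\varepsilon$, uniformly in $n$.

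**Step 3: bounding the synergy.** Define vectors on $\Sigma$ by

$$u_1=\mathbf 1,\qquad u_2=f_2/g,\qquad v_1=f_1,\qquad v_2=g.$$

Their four products are

$$u_1v_1=f_1,\qquad u_2v_2=f_2,\qquad u_1v_2=g,\qquad u_2v_1=f_1f_2/g.$$

Each sums to at most $1$, the last precisely because $g$ lies in the ball. Hence

$$a(w,y)=\prod_j u_{w(j)}(y_j),\qquad b(w,y)=\prod_j v_{w(j)}(y_j)$$

form an admissible pair. Their product is $g\otimes c_e$ on an edge and $P_w$ on a loop. By Lemma 1,

$$S\le D(G_e\|g\otimes c_e)+2\varepsilon\log(1/\varepsilon).$$

Apply (7), letting $n\to\infty$ and then $\varepsilon\to0$. ∎

### A.4 Converting uniqueness into synergy

**Lemma 3.** *For every regular $p$ and every $\eta>0$, there is a regular $p'$ with the same values of $\alpha$, $S+U_1$ and $S+U_2$, and with $\min(U_1',U_2')\le\eta$.*

*Proof.* Write $H_i=H(Y\mid X_i)$, and assume without loss of generality that $H_1\le H_2$. If $H_1=0$, then $U_2=0$ already. So suppose $H_1>0$.

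**Construction.** Take independent copies $(X_1^j,X_2^j,Y^j)$ of $p$ for $1\le j\le m$. For $0\le t\le m$, let

$$V_t=(X_1^1,\dots,X_1^t,X_2^{t+1},\dots,X_2^m),$$

and let $r_t$ be the conditional law of $(Y^1,\dots,Y^m)$ given $V_t$. Independently, draw $T$ uniformly from $\{1,\dots,m\}$ and a uniform permutation $\Pi$ of the set $\mathcal Y^m$. Define

$$X_1'=(\Pi,T,V_T),\qquad X_2'=(\Pi,T,V_{T-1}),\qquad Y'=\Pi(Y^1,\dots,Y^m).$$

The three new predictions are those of copy $T$, tensored with a common distribution and renamed by $\Pi$. So $p'$ is regular, and $\alpha$ and both sums in (2) are unchanged. Also,

$$H(Y'\mid X_1')=\frac1m\sum_{t=1}^m\mathbb E\,H(r_t),\qquad \mathbb E\,H(r_m)=mH_1.$$

**Telescoping.** Let $(a,b)$ be a strictly positive admissible pair for $p'$. Such pairs approach the minimum in Lemma 1, by adding a small constant and rescaling. Put

$$\Phi_1(r)=\mathbb E_\Pi\max_x\langle\Pi r,\log a(x,\cdot)\rangle,$$

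and define $\Phi_2$ from $b$ in the same way. Both functions are convex and invariant under permutations. Gibbs' inequality gives $\Phi_1(r)+\Phi_2(r)\le-H(r)$.

Let $\psi$ be a random distribution that majorizes both $r_0$ and $r_m$. This means that, for each $j$, its $j$ largest entries have at least as much mass as theirs. By the Hardy–Littlewood–Pólya and Birkhoff theorems, $r_0$ and $r_m$ are convex combinations of permutations of $\psi$. Hence

$$\Phi_1(r_m)+\Phi_2(r_0)\le\Phi_1(\psi)+\Phi_2(\psi)\le-H(\psi).$$

Since $\Pi$ is independent of $T$ and the copies,

$$\mathbb E\log ab\ \le\ \frac1m\sum_{t=1}^m\mathbb E\big[\Phi_1(r_t)+\Phi_2(r_{t-1})\big]\ \le\ -\frac1m\sum_{t=1}^{m-1}\mathbb E\,H(r_t)-\frac1m\mathbb E\,H(\psi).$$

By Lemma 1, it follows that

$$U_2'\le H_1-\mathbb E\,H(\psi)/m.\tag{8}$$

**Choosing $\psi$.** Fix $0<\theta<H_1$ and put $\tau=e^{-m\theta}$. For $t\in\{0,m\}$, let $M_t$ be the total mass of the entries of $r_t$ that exceed $\tau$. Its expectation is the probability that $-\log r_t(Y^1,\dots,Y^m)<m\theta$. The left side is a sum of $m$ i.i.d. terms with mean at least $H_1$. By the law of large numbers, $M=\max(\tau,M_0,M_m)$ therefore satisfies $\mathbb E\,M\to0$.

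The $j$ largest entries of either $r_0$ or $r_m$ have mass at most $\min\{1,M+(j-1)\tau\}$. This expression equals $1$ at $j=|\mathcal Y|^m$, so it defines the partial sums of a distribution $\psi$ that majorizes both. Every entry of $\psi$ after the first is at most $\tau$, so $H(\psi)\ge(1-M)m\theta$.

By (8), $\limsup_{m\to\infty}U_2'\le H_1-\theta$. Choose $\theta$ close to $H_1$ and then $m$ large. ∎

### A.5 The exact region (Theorem 2)

*Proof.* Given a regular $p$, take the random triple $(F_1,F_2,F)$ and $s=S$. Equation (2) shows that the quadruple of $p$ has the form (4). Theorem 1 and $U_i\ge0$ give (5).

For the converse, first consider a mixture of finitely many regular distributions, with the mixture index appended to each of $X_1$, $X_2$ and $Y$. Every feasible $q$ in Definition 2 has the same index in all three places, so the optimization splits by index. The quadruple of the mixture is therefore the weighted average of the quadruples. In particular, $\mathcal R_d$ is convex.

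Now fix a random triple. Apply Lemma 2 to each of its values, and mix the results according to its law. Passing to a subsequence shows that (4) lies in $\mathcal R_d$ for some $s\le\mathbb E\,\sigma$. Applying Lemma 3 to the same sequence, with $\eta\to0$, shows that (4) lies in $\mathcal R_d$ for $s=\min_i\mathbb E\,D(f\|f_i)$. Convexity gives every $s$ in (5). ∎

### A.6 Lower bound via disagreement (Theorem 3 and Corollary 1)

*Proof of Theorem 3.* By Jensen's inequality,

$$\lambda D(F\|F_1)+(1-\lambda)D(F\|F_2)\ge C_\lambda(F_1,F_2).$$

Taking expectations and using (2) proves (a).

For (b), fix a regular $p$ and let $G_\lambda\propto F_1^\lambda F_2^{1-\lambda}$. By Hölder's inequality,

$$\sum_y F_1F_2/G_\lambda=e^{-C_\lambda-C_{1-\lambda}}\le1,$$

so $\sigma(F_1,F_2,G_\lambda)=0$. Let $\Gamma(\lambda)=\mathbb E\,C_\lambda-\lambda U_2-(1-\lambda)U_1$. Since $\partial_\lambda C_\lambda=-\langle G_\lambda,\log(F_1/F_2)\rangle$,

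$$\mathbb E\,D(G_\lambda\|F_2)=U_1+\Gamma-\lambda\Gamma',\qquad \mathbb E\,D(G_\lambda\|F_1)=U_2+\Gamma+(1-\lambda)\Gamma'.\tag{9}$$

Choose $\lambda$ to maximize $\Gamma$ on $[0,1]$, and let $s=\max(\Gamma(\lambda),0)=\underline S_{\rm C}$. At a maximizer, both derivative terms in (9) are nonpositive. The two expectations are therefore at most $U_1+s$ and $U_2+s$.

If $s>0$, the maximizer is interior, because $\Gamma(0),\Gamma(1)\le0$. Then $\Gamma'=0$, and both expectations are at least $s$. Thus $s$ satisfies (5) for the triple $(F_1,F_2,G_\lambda)$, as it trivially does when $s=0$.

Theorem 2 now gives a point $(\alpha,u_1,u_2,s)\in\mathcal R_d$ with $u_i\le U_i$. By monotonicity and continuity of $L$,

$$L(\alpha,U_1,U_2)\le L(\alpha,u_1,u_2)\le s.\qquad∎$$

*Proof of Corollary 1.* For validity, take $\lambda=1/2$ in Theorem 3(a). Then use Jensen's inequality and the standard bound $\sum\sqrt{f_1f_2}\le\sqrt{1-\mathrm{TV}^2}$.

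For optimality, suppose a swap of two labels exchanges $f_1$ and $f_2$. The distribution $f\propto\sqrt{f_1f_2}$ lies in the ball and has $D(f\|f_i)=C_{1/2}$ for both $i$. So $(d(f_1,f_2),C_{1/2},C_{1/2},0)\in\mathcal R_d$.

- The pair $f_1=(\frac{1+t}2,\frac{1-t}2)$, $f_2=(\frac{1-t}2,\frac{1+t}2)$ gives equality in the first two rows.
- As $t\downarrow0$, the same pair has hard-label disagreement $1$ and $C_{1/2}\to0$. Convexity of $\mathcal R_d$ gives every $\alpha\in[0,1]$.
- For Kullback–Leibler divergence, take $f_1=(t,t',1-t-t')$ and swap its first two entries. Choose $0<t'\le t$ with $(t-t')\log(t/t')=\alpha$. Then $C_{1/2}\le-\log(1-2t)\to0$ as $t\to0$.

Finally, $C_{1/2}\ge\mathrm{TV}^2/2\ge\|f_1-f_2\|_2^2/4$, so $c=1/4$ is valid. Section 4.1 shows that it is optimal, with unused labels added when $|\mathcal Y|>2$. ∎

### A.7 Lower bound via agreement (Theorem 4)

*Proof.* Hoeffding's lemma states that $\log\langle g,e^{-Z}\rangle\le-\langle g,Z\rangle+l^2/8$ when the values of $Z$ lie in an interval of length $l$. Consequently,

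$$\langle g,e^{-Z}\rangle\ge1\quad\Longrightarrow\quad\langle g,Z\rangle\le l^2/8.\tag{10}$$

Let $G$ attain $\sigma(F_1,F_2,F)$. Write $V=\mathrm{TV}(F,G)$, $Z=\log(F_1/F_2)$ and $\ell=\ell(F_1,F_2)$. By Cauchy–Schwarz and membership in the ball,

$$1=\Big(\sum_yF_2\Big)^2\le\Big(\sum_y\frac{GF_2}{F_1}\Big)\Big(\sum_y\frac{F_1F_2}{G}\Big)\le\langle G,e^{-Z}\rangle.$$

Thus (10) gives

$$\langle F,Z\rangle\le\langle G,Z\rangle+\ell V\le\ell^2/8+\ell V.$$

The expectation of the left side is $H(Y\mid X_2)-H(Y\mid X_1)$. By symmetry and Cauchy–Schwarz,

$$\gamma\le\beta/8+\sqrt{\beta\,\mathbb E V^2},\tag{11}$$

so $\mathbb E V^2\ge\rho$.

The Pinsker and Bretagnolle–Huber inequalities give $D(F\|G)\ge\max\{2V^2,-\log(1-V^2)\}$. The right side is convex and increasing in $V^2$. Theorem 1 and Jensen's inequality now yield $S\ge\underline S_{\rm A}$.

For binary labels, (3) places $G$ between $F_1$ and $F_2$. The distances $\ell_i=\ell(G,F_i)$ therefore satisfy $\ell_1+\ell_2=\ell$. Put $\Theta=\log(G/F_1)+\log(G/F_2)$, whose values lie in an interval of length $\ell$. Applying (10) to each summand gives

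$$\langle G,\Theta\rangle\le(\ell_1^2+\ell_2^2)/8\le\ell^2/8.$$

By (2) and Theorem 1,

$$U_1+U_2\le\mathbb E\big[D(F\|F_1)+D(F\|F_2)-2D(F\|G)\big]=\mathbb E\langle F,\Theta\rangle\le\mathbb E\big[\ell^2/8+\ell V\big].$$

So (11) holds with $U_1+U_2$ in place of $\gamma$, and the rest of the argument is unchanged. ∎
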